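# An Elementary Proof of the Limiting Forms of a Dirichlet-Weighted Distribution Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickey, Garthwaite, and Bian (1989) smooth a sample of $n$ vectors by spreading the points about their mean by the factor $(n\beta+1)^{1/2}$ and averaging them with symmetric Dirichlet weights of parameter $\beta$. Their main theorem says that, for a fixed sample, this average has a density (on the affine hull of the data), is supported on the convex hull of the spread points, and tends to the empirical distribution as $\beta\downarrow0$ and to the fitted normal distribution as $\beta\uparrow\infty$. We prove the theorem directly from the Dirichlet density. One mixed moment gives the empirical limit, with an explicit error bound. One application of Taylor's formula, followed by dominated convergence, gives the normal limit in total variation. The proof needs no gamma representation, central limit theorem, or Stirling formula. A separate coupling argument recovers their large-sample theorem for i.i.d. data with a finite mean, when $n\beta$ has a finite limit.

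## 1. INTRODUCTION

A statistician who needs a stand-in for an unknown population commonly takes either the sample itself or a fitted normal distribution. Dickey, Garthwaite, and Bian (1989), hereafter DGB, joined these two choices by a one-parameter family of continuous distributions, built from the Bayesian bootstrap of Rubin (1981). That the family does join them is their Theorem 4.1. DGB reach the empirical end through a theory of mean-structured variances and an extremal problem for measures. They reach the normal end through their Lemma 4.2, the asymptotic normality of the Dirichlet distribution, which they state without proof.

The shortest argument for that lemma known to us is the familiar one. It represents the weights as normalized independent gamma variables and invokes the central limit theorem, the law of large numbers, and Slutsky's theorem. (For a Dirichlet limit obtained from the central limit and Slutsky theorems, see Chen and Song 2010.) Closest to the present work are the density calculations of Al Labadi and Zarepour (2011) and Ouimet (2022), which give convergence in total variation and which both rest on Stirling's formula. The lemma is also akin to the Bernstein–von Mises theorem for multinomial data; see Katsevich (2023). At the other end of the family, the limit of a Dirichlet process of vanishing total mass was found by Sethuraman and Tiwari (1982).

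Our proof starts from the observation that the symmetric Dirichlet density can be written exactly as a normal kernel whose coefficients are evaluated at intermediate weights. These weights tend to $1/n$, which identifies the limit. They never exceed one, which supplies a normal bound on the entire simplex. A single formula thus controls both the center and the tails, and the normalizing constant need not be estimated.

The tools are classical. Rescaling an integrand and then dominating it is Laplace's method, as in the proofs of Stirling's formula by Diaconis and Freedman (1986) and Patin (1989). The normal bound is a weak form of Pinsker's inequality. The random index used for the empirical limit is the usual size-biased pick; see Pitman (2018). The contribution here is the short proof that results from combining them.

Section 2 fixes notation, and Section 3 contains the whole proof of the main theorem. Section 4, on which nothing earlier depends, treats increasing sample size. Section 5 compares the argument with its predecessors.

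## 2. THE ESTIMATE IN CENTERED WEIGHTS

Fix data $\mathbf x_1,\dots,\mathbf x_n$ in $R^k$, with $n\ge2$ and mean $\bar{\mathbf x}$. Ties are allowed. Let $\mathbf A$ be the $k\times n$ matrix with columns $\mathbf x_j-\bar{\mathbf x}$. Then $\mathbf A\mathbf 1_n=\mathbf 0$, and the sample variance is $\mathbf S=n^{-1}\mathbf A\mathbf A^T$. Euclidean length is denoted by $|\cdot|$.

For $0<\beta<\infty$, let $\mathbf w\sim D(\beta\mathbf 1_n)$. That is, the weights $w_j$ are positive and sum to one, and the first $n-1$ of them have density

$$\frac{\Gamma(n\beta)}{\Gamma(\beta)^n}\prod_{j=1}^n w_j^{\beta-1}.\tag{2.1}$$

Put $d=(n\beta+1)^{1/2}$ and $\mathbf z_j=\bar{\mathbf x}+d(\mathbf x_j-\bar{\mathbf x})$. The **distribution estimate** is the distribution of

$$\mathbf y=\sum_j w_j\mathbf z_j=\bar{\mathbf x}+\mathbf A\mathbf v,\qquad\text{where }\ \mathbf v=d(\mathbf w-n^{-1}\mathbf 1_n).\tag{2.2}$$

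The vector $\mathbf v$ of **centered weights** lies in the hyperplane $H=\{\mathbf u\in R^n:\sum_j u_j=0\}$. The change from $\mathbf w$ to $\mathbf v$ is affine, so the density of $\mathbf v$ with respect to Lebesgue measure on $H$ is $h_\beta/\int_H h_\beta$, where

$$h_\beta(\mathbf u)=\prod_{j=1}^n(np_j)^{\beta-1},\qquad p_j=\frac1n+\frac{u_j}{d},\tag{2.3}$$

if every $p_j$ is positive, and $h_\beta(\mathbf u)=0$ otherwise.

## 3. THE TWO LIMITING FORMS

**Lemma 3.1** As $\beta\uparrow\infty$, $h_\beta(\mathbf u)$ tends to $h(\mathbf u)=\exp(-n|\mathbf u|^2/2)$, uniformly on bounded subsets of $H$. For $\beta\ge3$, $h_\beta(\mathbf u)\le\exp\{-|\mathbf u|^2/(4n)\}$ on all of $H$.

*Proof.* Suppose every $p_j$ is positive. By Taylor's formula at $1/n$,

$$\log(np_j)=\frac{nu_j}{d}-\frac{u_j^2}{2d^2\xi_j^2}$$

for some $\xi_j$ between $1/n$ and $p_j$. The linear terms sum to zero, so

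$$h_\beta(\mathbf u)=\exp\Big\{-\frac{\beta-1}{2(n\beta+1)}\sum_j\frac{u_j^2}{\xi_j^2}\Big\}.\tag{3.1}$$

For bounded $\mathbf u$, the $p_j$ tend uniformly to $1/n$. Hence (3.1) eventually applies, $\xi_j\to1/n$ uniformly, and the limit follows. The bound follows because $0<\xi_j\le1$ and because $(\beta-1)/(n\beta+1)\ge1/(2n)$ for $\beta\ge3$. ∎

We can now prove Theorem 4.1 of DGB, with both limits in a sense stronger than weak convergence. Under their full-rank assumption, the affine hull below is all of $R^k$.

**Theorem 3.1** For $0<\beta<\infty$, the vector $\mathbf y$ has a density on the affine hull of the data, and its support is the convex hull of $\mathbf z_1,\dots,\mathbf z_n$. With the data held fixed:

(i) As $\beta\downarrow0$, the distribution of $\mathbf y$ converges weakly to the empirical distribution. More precisely, there is a random index $J$, uniform on $\{1,\dots,n\}$, such that

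$$E|\mathbf y-\mathbf x_J|\le3n\beta M,\qquad M=n^{-1}\sum_j|\mathbf x_j-\bar{\mathbf x}|.\tag{3.2}$$

(ii) As $\beta\uparrow\infty$, the distribution of $\mathbf y$ converges to $\mathrm{Normal}(\bar{\mathbf x},\mathbf S)$ in total variation.

*Proof.* Split $H$ orthogonally into $K=H\cap\ker\mathbf A$ and its complement $K'$. Since $\mathbf A\mathbf 1_n=\mathbf 0$, the map $\mathbf s\mapsto\bar{\mathbf x}+\mathbf A\mathbf s$ is an affine bijection from $K'$ onto the affine hull of the data. Integrating out the $K$-component of $\mathbf v$ therefore gives $\mathbf y$ a density there. By (2.1), the support of $\mathbf w$ is the closed simplex, so the support of $\mathbf y$ is its compact linear image, the stated convex hull.

(i) Given $\mathbf w$, choose $J=j$ with probability $w_j$. By symmetry, $J$ is uniform. For $i\ne j$, the ratio of two Dirichlet normalizing constants gives

$$E\,w_iw_j=\frac{\beta^2}{n\beta(n\beta+1)}=\frac{\beta}{nd^2}.$$

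Now $\mathbf y-\mathbf x_J=d\sum_iw_i(\mathbf x_i-\mathbf x_J)+(d-1)(\mathbf x_J-\bar{\mathbf x})$, so

$$E|\mathbf y-\mathbf x_J|\le d\sum_{i\ne j}E(w_iw_j)\,|\mathbf x_i-\mathbf x_j|+(d-1)M\le\Big(\frac{2n\beta}{d}+d-1\Big)M.$$

Since $1\le d\le1+n\beta$, this proves (3.2).

(ii) By Lemma 3.1 and dominated convergence, $\int_H|h_\beta-h|\to0$. Thus $\int_Hh_\beta\to\int_Hh>0$, and the density of $\mathbf v$ converges in $L^1$ to $h/\int_Hh$. The latter is the density of the orthogonal projection onto $H$ of a vector $\mathbf g\sim\mathrm{Normal}(\mathbf 0,n^{-1}\mathbf I_n)$. Because $\mathbf A\mathbf 1_n=\mathbf 0$, the matrix $\mathbf A$ sends this projection to $\mathbf A\mathbf g$. A fixed map cannot increase total variation distance, so the distribution of $\mathbf y=\bar{\mathbf x}+\mathbf A\mathbf v$ converges in total variation to that of $\bar{\mathbf x}+\mathbf A\mathbf g$, which is $\mathrm{Normal}(\bar{\mathbf x},\mathbf S)$. ∎

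Figure 1 of DGB concerns the approach of the density curves themselves to the normal curve. This, too, follows from the lemma.

**Corollary 3.1** If $\mathbf S$ is nonsingular, then as $\beta\uparrow\infty$ the density of $\mathbf y$ constructed above converges uniformly on $R^k$ to the $\mathrm{Normal}(\bar{\mathbf x},\mathbf S)$ density.

*Proof.* For $\mathbf s\in K'$, the density at $\bar{\mathbf x}+\mathbf A\mathbf s$ is

$$c\int_Kh_\beta(\mathbf s+\mathbf t)\,d\mathbf t\Big/\int_Hh_\beta,\tag{3.3}$$

where $c$ depends only on $\mathbf A$. (If $K=\{\mathbf 0\}$, the integral over $K$ is evaluation at $\mathbf t=\mathbf 0$.) The same expression with $h$ is the normal density. The two parts of Lemma 3.1 together show that $\varepsilon_\beta=\sup_H|h_\beta-h|\to0$. For $\beta\ge3$, the integrals over $K$ of $h_\beta$ and $h$ differ by at most

$$\int_K\min\{\varepsilon_\beta,\ e^{-|\mathbf t|^2/(4n)}\}\,d\mathbf t,$$

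which is free of $\mathbf s$ and tends to zero. The numerators in (3.3) are uniformly bounded, and the denominators converge to a positive limit. ∎

## 4. INCREASING SAMPLE SIZE

The other limit theorem for the estimate, Theorem 8.2 of DGB, lets $n$ grow while $n\beta$ converges. It is obtained there for compactly supported populations by partitioning the sample space. It asserts convergence in probability, which requires the estimates for different $n$ to be realized jointly. We give such a realization, assuming only a finite mean.

Weak continuity of Dirichlet processes and their means in the parameter measure is well known; see Ghosal and van der Vaart (2017, Chapter 4). The idea of coupling two processes through a coupling of their base measures is that of Nguyen (2016) and Catalano and Lavenant (2024). We add a second coordinate to accommodate the changing total mass. Four standard facts are used, in this section only.

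(a) For a finite nonzero Borel measure $\alpha$ on a Euclidean space, there is a random probability measure $P\sim\mathcal D(\alpha)$, the **Dirichlet process**, whose masses on any finite Borel partition $B_1,\dots,B_m$ have distribution $D(\alpha(B_1),\dots,\alpha(B_m))$. A zero parameter means a zero mass. The expectation of $P$ is $\alpha$ divided by its total mass (Ferguson 1973).

(b) Adding coordinates of a Dirichlet vector gives a Dirichlet vector with the parameters added. A subvector of positive total parameter, divided by its sum, is Dirichlet with the corresponding parameters (Wilks 1962).

(c) The empirical distributions of an i.i.d. sequence in $R^k$ converge weakly to the population distribution, almost surely (Varadarajan 1958).

(d) If $F_n\to F$ weakly on $R^k$, there are Borel functions $\mathbf f_n,\mathbf f$ on $(0,1)$, with distributions $F_n,F$ under Lebesgue measure, such that $\mathbf f_n\to\mathbf f$ almost everywhere (Skorokhod 1956).

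**Theorem 4.1** Let $\mathbf x_1,\mathbf x_2,\dots$ be i.i.d. from a distribution $\Pi$ on $R^k$ with finite mean $\boldsymbol\mu$. Let $\mathbf y^{(n)}$ be the vector (2.2) formed from the first $n$ observations with parameter $\beta_n$, where $\theta_n=n\beta_n\to\theta<\infty$. For almost every data sequence, the $\mathbf y^{(n)}$ can be realized on one probability space so that they converge in probability. If $\theta=0$, the limit has distribution $\Pi$. If $\theta>0$, the limit is $\int\mathbf z\,dQ(\mathbf z)$, where $Q\sim\mathcal D(\theta\Pi_z)$ and $\Pi_z$ is the distribution of $\boldsymbol\mu+(\theta+1)^{1/2}(\mathbf x_1-\boldsymbol\mu)$.

*Proof.* By (c) and the strong law, almost every data sequence has empirical distributions $F_n\to\Pi$, sample means $\bar{\mathbf x}_n\to\boldsymbol\mu$, and $\int|\mathbf x|\,dF_n\to\int|\mathbf x|\,d\Pi$. Fix such a sequence.

If $\theta=0$, the right side of (3.2) tends to zero, since $M\le2\int|\mathbf x|\,dF_n$. So the distribution of $\mathbf y^{(n)}$ converges weakly to $\Pi$, and (d) supplies the realization.

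Suppose $\theta>0$, and take $\mathbf f_n\to\mathbf f$ from (d), with distributions $F_n$ and $\Pi$. Fatou's lemma applied to $|\mathbf f_n|+|\mathbf f|-|\mathbf f_n-\mathbf f|$ gives $\int|\mathbf f_n-\mathbf f|\to0$. Hence, in $L^1(0,1)$,

$$\mathbf g_n=\bar{\mathbf x}_n+(\theta_n+1)^{1/2}(\mathbf f_n-\bar{\mathbf x}_n)\ \longrightarrow\ \mathbf g_\infty=\boldsymbol\mu+(\theta+1)^{1/2}(\mathbf f-\boldsymbol\mu).$$

Write $\theta_\infty=\theta$ and choose $L>\sup_n\theta_n$. Let $P$ be a Dirichlet process whose parameter is Lebesgue measure on the rectangle $(0,1)\times(0,L)$. For $n\le\infty$, condition $P$ on the strip $B_n=(0,1)\times(0,\theta_n)$, and let $Q_n$ be the image of the result under $(s,t)\mapsto\mathbf g_n(s)$. Its mean is

$$\int\mathbf z\,dQ_n(\mathbf z)=\frac{1}{P(B_n)}\int_{B_n}\mathbf g_n(s)\,dP(s,t).\tag{4.1}$$

By (a) and (b), $Q_\infty\sim\mathcal D(\theta\Pi_z)$, while $Q_n\sim\mathcal D(\beta_n\sum_j\delta_{\mathbf z_j})$ for finite $n$. Adding the weights of tied points shows that (4.1) has the distribution of $\mathbf y^{(n)}$.

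By (a), $E|\int\phi\,dP|\le L^{-1}\iint|\phi|\,ds\,dt$ for every integrable $\phi$ on the rectangle. Both $1_{B_n}\to1_{B_\infty}$ and $\mathbf g_n1_{B_n}\to\mathbf g_\infty1_{B_\infty}$ in $L^1$ of the rectangle. So the numerator and denominator of (4.1) converge in mean to their values at $n=\infty$. The limiting denominator is a $\mathrm{beta}(\theta,L-\theta)$ variable, hence almost surely positive, and the ratio converges in probability. ∎

## 5. DISCUSSION

The substantial part of Theorem 3.1 is the normal limit. Table 1 lists what each route to it requires.

Table 1. Routes from the Dirichlet density to the normal limit.

| Route | Ingredients | Convergence obtained |
|---|---|---|
| Gamma variables | Gamma representation, central limit theorem, law of large numbers, Slutsky's theorem | Weak |
| Al Labadi and Zarepour (2011) | Stirling's formula, limit of the kernel, Scheffé's theorem | Total variation |
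| Ouimet (2022) | Stirling's expansion, expansion on a central region, tail and moment bounds, Hellinger comparison | Total variation, with a rate |
| Section 3 | Taylor's formula, dominated convergence | Total variation |

The gamma argument is also brief once its ingredients are granted, but one of those ingredients is already a normal limit theorem. Stirling's formula, likewise, is the normal approximation of a gamma integral. Those routes import one normal approximation and then do further work to transfer it to the simplex. Equation (3.1) makes the approximation once, on the simplex itself, where the bound $\xi_j\le1$ disposes of the tails.

At the normal end, our argument holds $n$ fixed and states no rate, so it does not replace Ouimet's expansion. At the empirical end, the bound (3.2) depends only on $n\beta$ and the mean deviation of the data. DGB remark that the estimate is consistent when $n\beta$ tends to zero sufficiently quickly. By Theorem 4.1, for any population with a finite mean, every rate suffices.
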